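# Latin Square Assignments with Exponentially Small Distortion: A Chernoff Bound for Two-Point Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant training protects each gradient by computing it on $r$ workers and taking a majority vote. ByzShield places the replicas using $r$ of the mutually orthogonal Latin squares $x+\alpha y$ over a finite field, and bounds the damage through the spectrum of the assignment graph. Every choice of the $r$ multipliers $\alpha$ has the same spectrum. We show that these choices differ exponentially in robustness.

Let an omniscient adversary control a fixed fraction $\epsilon<1/2$ of the workers. Over large prime fields, the worst-case fraction of distorted gradients is $\Theta(1/r)$ for ByzShield's multipliers $1,2,3,\dots$. It is $e^{-\Theta(\sqrt r)}$ for $2,4,8,\dots$, and $e^{-\Theta(r)}$ for $2,4,16,256,\dots$. The last rate is the best possible for any assignment. Its dependence on $\epsilon$ is optimal among all multipliers, up to an absolute constant in the exponent.

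As a consequence, the pairwise independent sampler of Chor and Goldreich satisfies a Chernoff bound at explicit evaluation points. The proof combines an entropy inequality for binary digits with the structure theory of multiple ergodic averages. It requires the characteristic to be large in terms of $r$ and gives no explicit threshold.

## 1 Introduction

In synchronous distributed training, a parameter server (PS) divides a batch into files and collects their gradients from $K$ workers. Some workers may be *Byzantine* and return arbitrary vectors. If each file is given to $r$ workers, its gradient is distorted only when most of them are Byzantine. An adversary who knows the assignment will choose its workers to win as many votes as possible. The design question is how quickly this damage can be made to fall as $r$ grows.

ByzShield [1] uses an algebraic assignment. Files are the points $(x,y)$ of a finite plane, and workers are the lines $x+\alpha y=z$ for $r$ multipliers $\alpha$. The workers that hold a random file are pairwise independent, and the graph has optimal spectral expansion. These properties only guarantee a distortion of order $1/r$, whereas $r$ independent workers would give an exponentially small one.

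There is a good reason to expect that this gap cannot be closed. Any two workers of a file determine all the others. Moreover, for any three multipliers the adversary can choose sets of workers whose votes are strongly correlated. We show that, for suitable multipliers, it cannot create enough of these correlations at once.

### 1.1 Contributions

We keep the construction and the decoder of ByzShield and change only the multipliers.

- Repeated squaring, $\alpha_1=2$ and $\alpha_{j+1}=\alpha_j^2$, makes the worst-case distortion exponentially small in $r$ (Theorem 2). Consecutive multipliers admit an attack with distortion $\Omega(\epsilon^2/r)$ (Theorem 3).
- We determine the best exponent that any multipliers can achieve, up to an absolute constant. For small $\epsilon$ the optimal distortion is $\epsilon^{\Theta(1+r/\ln\ln(1/\epsilon))}$, and repeated squaring attains it (Corollary 2).
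- Two-point sampling estimates a mean to accuracy $\gamma$ with failure probability $\delta$ from $O(\gamma^{-2}\log(1/\delta))$ samples (Corollary 1). The classical guarantee is $O(\gamma^{-2}/\delta)$.

The upper bounds hold in fields of characteristic at least some $p_0(r)$. We obtain $p_0(r)$ by compactness, and our constants are large. The results therefore describe what the construction can achieve asymptotically. They do not improve the guarantees for the small clusters tested in [1].

### 1.2 Related Work

DRACO [2] recovers all gradients from $q$ Byzantine workers but needs $r\ge 2q+1$. DETOX [3] uses disjoint groups of workers, of which an omniscient adversary wins a fraction close to $2\epsilon$ when $r$ is large. Aspis [4] uses a file for each of the $\binom Kr$ subsets of workers and adds a detection step.

In pseudorandomness, the Latin square assignment is the two-point sampler of Chor and Goldreich [5], which is analyzed by Chebyshev's inequality. Exponentially small error is known for other samplers, notably expander walks [6, 7], and these also give assignments with exponentially small distortion. Impagliazzo and Zuckerman [8] obtain it for modified congruential generators that use additional random bits. Our contribution is that the unmodified two-point sampler has this property. We know of no earlier bound for it that decays faster than polynomially in $r$, for any multipliers.

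The question is also one of incidence geometry and of list recovery for Reed–Solomon codes. Incidence theorems, including Lewko's Szemerédi–Trotter theorem for arbitrary fields [9], apply to all slopes. By Theorem 3 they cannot give a rate better than $1/r$. List recovery beyond the Johnson bound is known for random evaluation points [10, 11], with lists bounded in terms of the code length. Here the length is fixed and the lists occupy a constant fraction of a large field.

Several ingredients of our proofs have earlier counterparts.

- Product inequalities and the Chernoff bounds they imply appear in [12, 13], and their duality with entropy in [14].
- Lemma 2 is an entropy analogue of Littlewood–Paley theory for lacunary directions [15]. Lemma 1 adapts the usual inductive proof of the edge-isoperimetric inequality for the cube.
- The limit process in the proof of Theorem 1 is strongly stationary. Our reduction to nilsystems follows the treatment of such processes in [16, 17].
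- Candela and Sisask [18] used periodic nilsequences to transfer linear patterns between cyclic groups of large prime order. We transfer them to groups of order $2^n$.
- The attack on arbitrary multipliers resembles the sets with small sums of dilates in [19].

## 2 Parallel Training Formulation

We use the model and notation of [1].

**Worker Assignment**: A batch is split into $f$ files. Each file is assigned to $r$ of the $K$ workers, where $r\ge3$ is odd. Each worker receives $l=fr/K$ files.

**Byzantine Attack Model**: The adversary knows the assignment and selects up to $q$ workers, which may collude. We write $\epsilon=q/K$ and assume $0<\epsilon<1/2$.

**Training Protocol**: The PS takes a majority vote on each file and aggregates the winning values. A file is *distorted* if at least $(r+1)/2$ of its workers are Byzantine.

**Figure of Merit**: Let $c_{\max}^{(q)}$ be the largest number of files that $q$ workers can distort. The *distortion fraction* is $\hat\epsilon=c_{\max}^{(q)}/f$.

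Unless stated otherwise, expectations over finite sets are uniform. Entropies are in nats. The proofs are in the Appendix.

## 3 Product Inequalities and Byzantine Resilience

Suppose the workers form $r$ classes of size $l$, and each class holds one copy of each file. Let $\pi_j(v)$ be the worker of class $j$ that holds file $v$. We replace the second eigenvalue by the following property.

**Definition 1.** The assignment has the *$(M,Q)$-product property* if all functions $\psi_j$ from class $j$ to $[0,M]$ satisfy

$$
\mathbb E_v\exp\Big(\frac1Q\sum_{j=1}^r\psi_j(\pi_j(v))\Big)\le 2\prod_{j=1}^r\big(\mathbb E\,e^{\psi_j}\big)^{1/Q}. \tag{1}
$$

Independent maps $\pi_j$ satisfy (1) with $Q=1$. By Hölder's inequality, every assignment satisfies it with any $Q\ge r$. One can think of $r/Q$ as the number of independent votes that a file effectively receives.

**Claim 1.** The $(M,Q)$-product property with $M\ge\ln(1/\epsilon)$ implies

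$$
\hat\epsilon\le 2\,\big(4\epsilon(1-\epsilon)\big)^{r/(2Q)}.
$$

Our goal is a value of $Q$ that does not depend on $r$.

## 4 Task Assignment

### 4.1 Choice of the Latin Squares

Fix distinct nonzero $\alpha_1,\dots,\alpha_r\in\mathbb F_l$. The files are the $f=l^2$ pairs $(x,y)\in\mathbb F_l^2$. Each class is a copy of $\mathbb F_l$, so $K=rl$, and

$$
\pi_j(x,y)=x+\alpha_jy.
$$

These maps are mutually orthogonal Latin squares. The spectrum of the assignment graph does not depend on the multipliers [1, Lemma 2]. We compare three choices:

- *consecutive*: $\alpha_j=j$, as in [1];
- *doubling*: $\alpha_j=2^j$;
- *squaring*: $\alpha_j=2^{2^{j-1}}$.

Under doubling, the workers of a file are successive states of the congruential generator $z\mapsto 2z-x$.

### 4.2 The Product Property for Powers of Two

Let $\alpha_j=2^{e_j}$ for distinct positive integers $e_j$. In binary, the sum $x+\alpha_jy$ combines digit $b+e_j$ of $x$ with digit $b$ of $y$. The resulting digit is biased only if these two digits are correlated or are both biased. The first effect is controlled, for all $j$ together, by the mutual information of $x$ and $y$. The second depends on how often two biased positions can differ by some $e_j$.

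**Definition 2.** The exponents $e_1,\dots,e_r$ are *$(M,C)$-sparse* if every finitely supported $w:\mathbb Z\to[0,1]$ satisfies

$$
\sum_{j=1}^r\min\Big\{M,\ \sum_b w_bw_{b+e_j}\Big\}\le C\sum_b w_b .
$$

**Lemma 1.** Let $M\ge1$. Any distinct positive exponents are $(M,\sqrt{rM})$-sparse. The exponents $e_j=2^{j-1}$ are $(M,\,12+2\log_2M)$-sparse.

**Lemma 2.** Let the exponents be $(M,C)$-sparse, let $Q\ge64C+8$, and let $n>\max_je_j$. For $\psi_j:\mathbb Z/2^n\mathbb Z\to[0,M]$, put

$$
\Psi_j(x)=\ln\mathbb E\big[e^{\psi_j(z)}\mid z\equiv x \bmod 2^{e_j}\big].
$$

Then

$$
\mathbb E_{x,y\in\mathbb Z/2^n\mathbb Z}\ \exp\Big(\frac1Q\sum_{j=1}^r\big(\psi_j(x+2^{e_j}y)-\Psi_j(x)\big)\Big)\le1 .
$$

The proof uses the chain of subgroups of $\mathbb Z/2^n\mathbb Z$, and a prime field has no such chain. However, in large characteristic all correlations among the values $x+\alpha_jy$ come from polynomial sequences on nilmanifolds. We show that their statistics can be reproduced by sequences whose period is a power of two. This gives our main technical result.

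**Theorem 1.** Let the exponents be $(M,C)$-sparse and let $Q\ge64C+8$. Over every finite field of sufficiently large characteristic, the multipliers $\alpha_j=2^{e_j}$ give an assignment with the $(M,Q)$-product property.

## 5 Distortion Fraction Analysis

### 5.1 Upper Bounds

**Theorem 2.** For every $r$ there is $p_0(r)$ with the following property. Let $\mathbb F_l$ have characteristic at least $p_0(r)$, let $1\le q<K/2$, and put $M=\lceil\ln(1/\epsilon)\rceil$. Then

$$
\hat\epsilon^{\,\mathrm{squaring}}\le2\big(4\epsilon(1-\epsilon)\big)^{r/(1552+256\log_2M)},
\qquad
\hat\epsilon^{\,\mathrm{doubling}}\le2\big(4\epsilon(1-\epsilon)\big)^{\sqrt{r/M}/144}.
$$

One assignment serves all values of $q$. The same argument applies to arbitrary bounded functions.

**Corollary 1 (Chernoff bound for two-point sampling).** Let $\mathbb F_l$ have characteristic at least $p_0(r)$, and use the squaring multipliers. For all $g_1,\dots,g_r:\mathbb F_l\to[0,1]$ and $0<\gamma\le1$,

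$$
\Pr_{x,y}\Big[\frac1r\sum_{j=1}^r\big(g_j(x+\alpha_jy)-\mathbb Eg_j\big)\ge\gamma\Big]\le2e^{-\gamma^2r/516}.
$$

Up to a constant factor, no sampler achieves this accuracy and confidence with fewer samples [20]. Here $r$ need not be odd.

### 5.2 Worst-case Attacks

**Theorem 3.** Let $l$ be prime and let $2r\le q<K/2$.

1. The consecutive multipliers have $\hat\epsilon\ge\epsilon^2/(16r)$.
2. The doubling multipliers have $\hat\epsilon\ge(\epsilon/8)^{2\lceil\sqrt r\rceil}$.
3. Every choice of multipliers has $\hat\epsilon\ge\epsilon^{28\lceil r/k\rceil}$, where $k=\lceil\log_2\log_2(1/\epsilon)\rceil$.

Part 3 shows that the factor $\log_2M$ in Theorem 2 is necessary.

**Corollary 2.** Let $l\ge p_0(r)$ be prime and let $2r\le q\le K/16$. Both the squaring multipliers and the best multipliers for this $q$ satisfy

$$
\ln\frac1{\hat\epsilon}=\Theta\Big(\Big(1+\frac r{\ln\ln(1/\epsilon)}\Big)\ln\frac1\epsilon\Big),
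$$

with absolute implied constants.

For larger $\epsilon$ we can compare with all assignments. Choosing the Byzantine workers at random shows that, for fixed $r$ and $K\to\infty$, every assignment has

$$
\hat\epsilon\ \ge\ \Pr\big[\mathrm{Bin}(r,\epsilon)=\tfrac{r+1}2\big]-o(1)\ \ge\ \frac{\sqrt\epsilon}{r+1}\big(4\epsilon(1-\epsilon)\big)^{r/2}-o(1).
$$

Thus, for $1/16\le\epsilon<1/2$, the exponential rate in Theorem 2 is within an absolute constant factor of the best rate of any assignment.

### 5.3 Comparisons With Prior Work

The eigenvalue bound of [1] reads $\hat\epsilon\le2r\epsilon^2/(1+(r-1)\epsilon)$, which tends to $2\epsilon$ as $r$ grows. Pairwise independence and Chebyshev's inequality give $\hat\epsilon\le\epsilon/\big(r(1/2-\epsilon)^2\big)$ for all multipliers. Together with Theorems 2 and 3, this yields Table 1.

**Table 1.** Worst-case distortion for fixed $\epsilon$, growing $r$, and primes $l$ that are large in terms of $r$.

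| Multipliers | Second eigenvalue | $\hat\epsilon$ |
|---|---|---|
| $1,2,3,4,\dots$ (ByzShield) | $1/r$ | $\Theta(1/r)$ |
| $2,4,8,16,\dots$ | $1/r$ | $e^{-\Theta(\sqrt r)}$ |
| $2,4,16,256,\dots$ | $1/r$ | $e^{-\Theta(r)}$ |

The three rows have the same numbers of workers and files, the same communication cost and the same decoder.

## 6 Conclusions and Future Work

The robustness of a Latin square assignment depends on arithmetic properties of its multipliers that the spectrum does not detect. Repeated squaring achieves the optimal exponent up to a constant factor.

The main open problem is the size of the field. The adversary can always distort $\lfloor 2q/(r+1)\rfloor$ files, so exponentially small distortion requires $l\ge e^{\Omega(r)}$. We do not know whether fields of this size suffice. Our proof also leaves open the cases of random multipliers and of small characteristic.

## A Appendix

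### A.1 Proof of Claim 1

Let the Byzantine workers occupy a fraction $\epsilon_j$ of class $j$. The average of the $\epsilon_j$ is at most $\epsilon$. Put $\theta=\ln((1-\epsilon)/\epsilon)\in(0,M]$, and let $\psi_j$ equal $\theta$ on Byzantine workers and $0$ elsewhere.

By the arithmetic–geometric mean inequality, the right side of (1) is at most

$$
2\big(1+\epsilon(e^\theta-1)\big)^{r/Q}=2\big(2(1-\epsilon)\big)^{r/Q}.
$$

On a distorted file, the quantity averaged on the left side is at least $e^{\theta r/(2Q)}$. Markov's inequality gives the claim. ∎

### A.2 Proof of Lemma 1

Put $W_j=\sum_bw_bw_{b+e_j}$ and $W=\sum_bw_b$. Since the exponents are distinct, $\sum_jW_j\le W^2$. Hence

$$
\sum_j\min\{M,W_j\}\le\min\{rM,W^2\}\le\sqrt{rM}\,W,
$$

which is the first assertion.

Now let $e_j=2^{j-1}$. Form a graph on the support of $w$, with an edge of color $j$ between $b$ and $b+e_j$. Give this edge the weight $w_bw_{b+e_j}\min\{1,M/W_j\}$. Color $j$ then has total weight $\min\{M,W_j\}$.

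We split the vertex set recursively into singletons. Given a set $S$ with at least two elements, let $i$ be maximal such that all elements of $S$ are congruent modulo $2^i$. Split $S$ into its two residue classes modulo $2^{i+1}$. Let $s$ be the $w$-weight of the lighter part and $t\ge2s$ the $w$-weight of $S$.

An edge between the parts has length divisible by $2^i$ but not by $2^{i+1}$, so its length is $2^i$. These edges therefore have one color, and each vertex meets at most two of them. Their total weight is at most

$$
\min\{M,\ 2s\min\{1,t\}\}\le2s\min\{1,t,M/s\}.
$$

We charge $2w_a\min\{1,t,M/s\}$ to each vertex $a$ of the lighter part. Every edge is cut once, so the charges cover the total edge weight.

Fix $a$, and list the splits in which it is charged, from the smallest set upwards. Their weights satisfy $s_{k+1}\ge t_k\ge2s_k$. We bound the sum of the factors $\min\{1,t_k,M/s_k\}$ in three ranges.

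- The splits with $t_k\le1$ contribute at most $2$, by a geometric series.
- The splits with $s_k\ge M$ contribute at most $2$, for the same reason.
- The other splits have $t_k>1$ and $s_k<M$. The second of them has $s_k>1$, so there are at most $2+\log_2M$ of them.

The total charge to $a$ is at most $2w_a(6+\log_2M)$. ∎

### A.3 Proof of Lemma 2

Let $(X,Y)$ have an arbitrary distribution on $(\mathbb Z/2^n\mathbb Z)^2$, and put $\Delta=2n\ln2-H(X,Y)$. In this proof, expectations refer to this distribution. By the Gibbs variational principle, it suffices to show that

$$
\sum_{j=1}^r\mathbb E\big[\psi_j(X+2^{e_j}Y)-\Psi_j(X)\big]\le(64C+8)\Delta. \tag{2}
$$

**Step 1: Biases and correlations of digits.** Write $X_0,\dots,X_{n-1}$ and $Y_0,\dots,Y_{n-1}$ for the binary digits, starting with the least significant. For $0\le a,b\le n$, let $\mathcal F_{a,b}$ be generated by $X_{<a}$ and $Y_{<b}$. Whenever the digits involved exist, define

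$$
u_{a,b}=\mathbb E[(-1)^{X_a}\mid\mathcal F_{a,b}],\qquad v_{a,b}=\mathbb E[(-1)^{Y_b}\mid\mathcal F_{a,b}],
$$

$$
\kappa_{a,b}=\mathbb E[(-1)^{X_a+Y_b}\mid\mathcal F_{a,b}]-u_{a,b}v_{a,b}.
$$

Pinsker's inequality and the chain rule give

$$
\sum_{a,b<n}\mathbb E\kappa_{a,b}^2\le2\sum_{a,b<n}I(X_a;Y_b\mid X_{<a},Y_{<b})=2I(X;Y)\le2\Delta. \tag{3}
$$

For fixed $a$, the sequence $(u_{a,b})_b$ is a martingale. By Doob's $L^2$ inequality, and then Pinsker's inequality,

$$
\sum_a\mathbb E\max_bu_{a,b}^2\le4\sum_a\mathbb Eu_{a,n}^2\le8\big(n\ln2-H(X\mid Y)\big)\le8\Delta.
$$

The symmetric bound holds for $v$. Define the random weights

$$
w_c=\max\Big\{\max_bu_{c,b}^2,\ \max_av_{a,c}^2\Big\}\in[0,1]\qquad(0\le c<n),
$$

and put $w_c=0$ for other $c$. Then

$$
\mathbb E\sum_cw_c\le16\Delta. \tag{4}
$$

**Step 2: One multiplier.** Fix $j$, write $e=e_j$, and put $Z=X+2^eY$. The lowest $e$ digits of $Z$ are those of $X$. For $0\le b<n-e$, the digit $Z_{b+e}$ is the sum modulo $2$ of $X_{b+e}$, $Y_b$ and a carry. This carry and all lower digits of $Z$ are $\mathcal F_{b+e,b}$-measurable. Therefore $m_b=\mathbb E[(-1)^{Z_{b+e}}\mid\mathcal F_{b+e,b}]$ satisfies

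$$
m_b^2=(u_{b+e,b}v_{b+e,b}+\kappa_{b+e,b})^2\le2w_bw_{b+e}+2\kappa_{b+e,b}^2. \tag{5}
$$

Put $D=\sum_bm_b^2$. Construct $Z'$ from $Z$ as follows. Keep the lowest $e$ digits. Keep digit $b+e$ if $m_0^2+\dots+m_b^2\le M$, and otherwise replace it by a fresh fair bit. This decision is $\mathcal F_{b+e,b}$-measurable.

Condition on $\mathcal F_{b+e,b}$ and on the earlier fresh bits, which together determine the lower digits of $Z'$. The next digit of $Z'$ has bias $m_b$ if it is kept, and bias $0$ otherwise. A bit with bias $m$ has entropy at least $\ln2-m^2$. Since conditioning reduces entropy,

$$
(n-e)\ln2-H(Z'\mid X\bmod2^e)\le\mathbb E\sum_{b\text{ kept}}m_b^2\le\mathbb E\min\{M,D\}.
$$

The Gibbs inequality on each residue class modulo $2^e$ now gives

$$
\mathbb E[\psi_j(Z')-\Psi_j(X)]\le\mathbb E\min\{M,D\}.
$$

Also, $Z'=Z$ unless $D>M$, so $\psi_j(Z)-\psi_j(Z')\le\min\{M,D\}$ pointwise. Adding the two bounds and using (5),

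$$
\mathbb E[\psi_j(Z)-\Psi_j(X)]\le4\,\mathbb E\min\Big\{M,\sum_bw_bw_{b+e_j}\Big\}+4\sum_b\mathbb E\kappa_{b+e_j,b}^2 .
$$

**Step 3: Summation.** Sum over $j$. Sparsity, applied to each realization of $w$, and (4) bound the first terms by $64C\Delta$. The pairs $(b+e_j,b)$ are all distinct, so (3) bounds the second terms by $8\Delta$. This proves (2). ∎

### A.4 Results From Ergodic Theory

A *nilsystem* is a compact quotient of a nilpotent Lie group by a discrete subgroup, with its Haar probability measure and a left translation. Fix distinct positive integers $\alpha_1,\dots,\alpha_r$. For an invertible measure-preserving system $(\Omega,\nu,T)$, bounded functions $F=(F_1,\dots,F_r)$ and an integer $d\ge1$, put

$$
J_d(F)=\lim_{N\to\infty}\frac1N\sum_{m=1}^N\int\prod_{j=1}^rF_j(T^{dm\alpha_j}\omega)\,d\nu(\omega).
$$

We use three published results.

**Fact 1** ([21, Theorems 1.1, 10.1 and 12.1]). These limits exist. An ergodic system has a factor $\mathcal Z$, the join of its Host–Kra factors, with two properties.

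- Replacing each $F_j$ by $\mathbb E(F_j\mid\mathcal Z)$ leaves every $J_d(F)$ unchanged.
- For every $\delta>0$ there is a factor $\mathcal X\subseteq\mathcal Z$, isomorphic to an ergodic nilsystem, such that $\|\mathbb E(F_j\mid\mathcal Z)-\mathbb E(F_j\mid\mathcal X)\|_1<\delta$ for all $j$.

**Fact 2** ([22, Chapter 11]). An ergodic nilsystem has finitely many connected components. If $d$ is a multiple of their number, then $T^d$ preserves each component and makes it an ergodic nilsystem.

**Fact 3** (Ziegler [23]; see [24, Section 5]). A connected ergodic nilsystem can be written as $G/\Gamma$, with $G$ connected and simply connected, so that the following holds. There are closed connected subgroups

$$
G=G_0=G_1\supseteq G_2\supseteq\dots\supseteq G_{s+1}=\{1\}
$$

with $[G_i,G_{i'}]\subseteq G_{i+i'}$ and with $\Gamma\cap G_i$ cocompact in $G_i$. Under pointwise multiplication, the sequences

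$$
P(u)=h_0h_1^{\binom u1}\cdots h_s^{\binom us}\qquad(u\in\mathbb Z,\ h_i\in G_i)
$$

form a connected, simply connected nilpotent Lie group $\mathcal P$. Its Lie algebra consists of the polynomials $\sum_iu^i\xi_i$ with $\xi_i\in\mathrm{Lie}(G_i)$. The $\Gamma$-valued sequences form a cocompact lattice $\Lambda$ in $\mathcal P$. For continuous $F_j$,

$$
J_1(F)=\int_{\mathcal P/\Lambda}\prod_{j=1}^rF_j(P(\alpha_j)\Gamma)\,dP, \tag{6}
$$

where $dP$ is the Haar probability measure.

**Note.** The sources state (6) for a group generated by its identity component and the translation. They use its lower central series, whose terms after the first are connected. When the nilmanifold is connected, that group is the product of its identity component and its lattice. The sequences with $h_0,h_1$ in the identity component then act transitively on the nilmanifold of progressions. Passing to the universal cover of the identity component gives the form above.

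### A.5 The Product Inequality on Nilsystems

Assume the hypotheses of Theorem 1, with $\alpha_j=2^{e_j}$, and put $A=e^{M/Q}$.

**Lemma 3.** On a connected ergodic nilsystem, all measurable $F_j$ with values in $[1,A]$ satisfy $J_1(F)\le\prod_j\|F_j\|_Q$.

*Proof.* Changing each $F_j$ by at most $\delta$ in $L^1$, within the range $[1,A]$, changes $J_1(F)$ by at most $rA^{r-1}\delta$. We may therefore assume that the $F_j$ are continuous and use (6). We will approximate the Haar measure on $\mathcal P/\Lambda$ by sequences whose period is a power of two.

For integers $x$ and $y\ge1$, define

$$
(S_{x,y}P)(u)=P(x+uy).
$$

This is an automorphism of $\mathcal P$ that maps $\Lambda$ into itself. On the Lie algebra it is block triangular with respect to the degree in $u$, and it multiplies the degree-$i$ block by $y^i$. Its determinant is therefore a power of $y$.

**Step 1: Finite sets of sequences.** Let $\Lambda_k$ be the group generated by all $P\in\mathcal P$ with $P^{2^k}\in\Lambda$. These groups contain $\Lambda$ and increase with $k$. Each $S_{x,y}$ maps $\Lambda_k$ into itself.

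We claim that $[\Lambda_k:\Lambda]$ is a power of two. Let $\Lambda_k=C_1\supseteq C_2\supseteq\cdots$ be the lower central series. The group $C_i/C_{i+1}$ is generated by $i$-fold commutators of the generators. Commutators are multilinear modulo $C_{i+1}$, so the $2^{ki}$-th power of each of them lies in $\Lambda C_{i+1}$. Hence $\Lambda C_{i+1}$ is normal in $\Lambda C_i$, with abelian quotient of exponent dividing $2^{ki}$.

The series terminates, so there is an integer $N$ with $P^N\in\Lambda$ for all $P\in\Lambda_k$. Thus $\Lambda_k\subseteq\exp(N^{-1}\log\Lambda)$ is discrete. It contains the cocompact lattice $\Lambda$, so the index is finite. Each quotient above is then a finite $2$-group, which proves the claim.

The union of the $\Lambda_k$ is dense in $\mathcal P$. Indeed, its closure is a subgroup containing the one-parameter subgroup through each element of $\Lambda$, and $\log\Lambda$ spans the Lie algebra.

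**Step 2: Odd dilations and periodicity.** Let $\Omega_k=\Lambda_k/\Lambda$ be the finite set of left cosets. The sequence $u\mapsto P(u)\Gamma$ depends only on the coset $P\Lambda$.

If $y$ is odd, the index of $S_{x,y}\Lambda_k$ in $\Lambda_k$ equals the determinant of $S_{x,y}$, which is odd. This index is coprime to $[\Lambda_k:\Lambda]$, so $(S_{x,y}\Lambda_k)\Lambda=\Lambda_k$. Consequently,

$$
S_{x,y}\text{ permutes }\Omega_k\text{ whenever }y\text{ is odd.} \tag{7}
$$

In particular, the shift $S_{1,1}$ permutes $\Omega_k$. Write its order as $2^nN'$ with $N'$ odd. Then all the sequences $P(u)\Gamma$ with $P\in\Lambda_k$ have period $2^nN'$. By (7), each of them also has the form $P'(N'u)\Gamma$ with $P'\in\Lambda_k$. Hence each has period $2^n$. Increase $n=n(k)$, if necessary, so that $n>\max_je_j$.

**Step 3: Equidistribution.** Choose $P\Lambda\in\Omega_k$ and $x,y\in\{1,\dots,2^n\}$ independently and uniformly. We claim that the law of $(S_{x,y}P)\Lambda$ converges weakly to the Haar measure on $\mathcal P/\Lambda$ as $k\to\infty$.

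Condition on $x$ and on $y=2^ty'$ with $y'$ odd. Since $S_{x,y}=S_{0,2^t}S_{x,y'}$, property (7) shows that the conditional law is that of $(S_{0,2^t}P)\Lambda$. This law is invariant under left multiplication by $S_{0,2^t}\Lambda_k$. For fixed $t$, these groups increase with $k$ and have dense union. Every weak limit is therefore $\mathcal P$-invariant, and so equals the Haar measure. Finally, $\Pr[t\ge t_0]\le2^{-t_0}$ for every $k$, which proves the claim.

With (6), this gives

$$
\mathbb E_{P,x,y}\prod_jF_j\big(P(x+\alpha_jy)\Gamma\big)\longrightarrow J_1(F). \tag{8}
$$

**Step 4: Applying Lemma 2.** By periodicity, $\psi_j(z)=Q\ln F_j(P(z)\Gamma)$ is a function from $\mathbb Z/2^n\mathbb Z$ to $[0,M]$. Let $N_j=N_j(P,x)\in[1,A]$ be such that $N_j^Q$ is the average of $F_j(P(z)\Gamma)^Q$ over $z\equiv x\bmod\alpha_j$. Lemma 2, averaged over $P$, states that

$$
\mathbb E_{P,x,y}\prod_j\frac{F_j(P(x+\alpha_jy)\Gamma)}{N_j}\le1. \tag{9}
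$$

Put $R_j=F_j^Q-\|F_j\|_Q^Q$, which has mean zero. Given the residue class of $x$ modulo $\alpha_j$, the points $x$ and $x+\alpha_jy$ of $\mathbb Z/2^n\mathbb Z$ are independent and uniform in that class. By Step 3,

$$
\mathbb E\big(N_j^Q-\|F_j\|_Q^Q\big)^2=\mathbb E\,R_j(P(x)\Gamma)R_j(P(x+\alpha_jy)\Gamma)\longrightarrow\int_{\mathcal P/\Lambda}R_j(P(0)\Gamma)R_j(P(\alpha_j)\Gamma)\,dP .
$$

The homomorphism $P\mapsto(P(0),P(\alpha_j))$ maps $\mathcal P$ onto $G\times G$, because $G$ is divisible. Under the Haar measure, $P(0)\Gamma$ and $P(\alpha_j)\Gamma$ are therefore independent and uniform. The last integral is zero, so $N_j\to\|F_j\|_Q$ in probability.

All quantities in (9) lie between fixed positive constants. Letting $k\to\infty$ in (9) and using (8) proves the lemma. ∎

### A.6 Proof of Theorem 1

Suppose (1) fails along a sequence of finite fields whose characteristics tend to infinity. In each field, take a counterexample and put $\phi_j=e^{\psi_j/Q}\in[1,A]$. For uniform $x,y$, consider the random sequence

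$$
\omega(u)=\big(\phi_1(x+uy),\dots,\phi_r(x+uy)\big),\qquad u\in\mathbb Z.
$$

Its law is a measure on the compact space $([1,A]^r)^{\mathbb Z}$. Pass to a subsequence along which these laws converge weakly to a measure $\mu$. Then $\mu$ has three properties.

- It is invariant under the shift $T$.
- For every $m\ge1$, the sequence $(\omega(mu))_u$ also has law $\mu$.
- For $u\ne u'$, the values $\omega(u)$ and $\omega(u')$ are independent.

Each property holds in the field once the characteristic exceeds $m$ or $|u-u'|$, and passes to weak limits.

Let $F_j(\omega)$ be the $j$-th entry of $\omega(0)$, and put $c_j=\|F_j\|_{L^Q(\mu)}\ge1$. The failure of (1) and dilation invariance give

$$
I:=\int\prod_jF_j(T^{\alpha_j}\omega)\,d\mu=\int\prod_jF_j(T^{m\alpha_j}\omega)\,d\mu\ \ge\ 2\prod_jc_j\qquad(m\ge1). \tag{10}
$$

Write $\mu=\int\nu\,d\rho(\nu)$ for the ergodic decomposition, and $J_d^\nu$ for the limit $J_d$ computed with $\nu$. By (10) and bounded convergence,

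$$
I=\int J_d^\nu(F)\,d\rho(\nu)\qquad\text{for every }d\ge1. \tag{11}
$$

By pairwise independence, the ergodic averages of $F_j^Q$ along $T^d$ converge in $L^2(\mu)$ to the constant $c_j^Q$. By Birkhoff's theorem they also converge to it almost everywhere. Hence almost every $\nu$ has the following property: for all $j$, all $d$ and every $T^d$-invariant set $E$,

$$
\int_EF_j^Q\,d\nu=\nu(E)\,c_j^Q. \tag{12}
$$

Fix such an ergodic $\nu$ and $\delta>0$. Take the nilsystem factor $\mathcal X$ from Fact 1, and put $F_j'=\mathbb E_\nu(F_j\mid\mathcal X)\in[1,A]$. For every $d$,

$$
J_d^\nu(F)\le J_d^\nu(F')+rA^{r-1}\delta .
$$

Let $d$ be a multiple of the number of connected components of $\mathcal X$. By Fact 2, each component is a connected ergodic nilsystem under $T^d$. By (12) and Jensen's inequality, $F_j'$ has $L^Q$ norm at most $c_j$ with respect to the normalized measure on each component. Applying Lemma 3 to each component and averaging gives $J_d^\nu(F')\le\prod_jc_j$.

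This applies to $d=k!$ for all large $k$. Since $\delta$ was arbitrary,

$$
\limsup_{k\to\infty}J_{k!}^\nu(F)\le\prod_jc_j\qquad\text{for almost every }\nu.
$$

The reverse Fatou lemma and (11) now give $I\le\prod_jc_j$. This contradicts (10). ∎

### A.7 Proofs of Theorem 2 and Corollary 1

For each positive integer $M$, Lemma 1 and Theorem 1 give the $(M,Q)$-product property in large characteristic, with

$$
Q=776+128\log_2M\quad\text{for squaring},\qquad Q=72\sqrt{rM}\quad\text{for doubling}.
$$

When $Q\ge r$, the property holds in every field by Hölder's inequality. For a given $r$, only finitely many integers $M$ have $Q<r$. One threshold $p_0(r)$ therefore works for all $M$. We also take $p_0(r)$ larger than all the multipliers, so that they are distinct and nonzero. Claim 1 proves Theorem 2.

For Corollary 1, take $M=4$, so that $Q=1032$, and put $\psi_j=4\gamma g_j$. Hoeffding's lemma gives $\ln\mathbb Ee^{\psi_j}\le4\gamma\,\mathbb Eg_j+2\gamma^2$. By (1) and Markov's inequality, the probability in the corollary is at most

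$$
2\exp\big(-(4\gamma^2-2\gamma^2)r/1032\big)=2e^{-\gamma^2r/516}.\qquad∎
$$

### A.8 Proofs of Theorem 3 and Corollary 2

In each attack, the adversary takes at most $\epsilon l=q/r\ge2$ workers from each class. We count only the files whose $r$ workers are all Byzantine.

**Part 1.** Put $m=\lfloor\epsilon l\rfloor\ge\epsilon l/2$, and take the workers $0,\dots,m-1$ in each class. They hold all copies of every file with $0\le x\le(m-1)/2$ and $0\le y\le(m-1)/(2r)$. There are at least $m^2/(4r)\ge\epsilon^2l^2/(16r)$ such files.

For the other parts we use the Bohr sets

$$
B(\Phi,\rho)=\{z\in\mathbb F_l:\ \|\xi z/l\|<\rho\text{ for all }\xi\in\Phi\},
$$

where $\|\cdot\|$ is the distance to the nearest integer. Write $\sigma$ for density. For $0<\rho\le1$, [25, Lemma 4.20] states that

$$
\sigma(B(\Phi,\rho))\ge\rho^{|\Phi|},\qquad\sigma(B(\Phi,2\rho))\le4^{|\Phi|}\sigma(B(\Phi,\rho)). \tag{13}
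$$

**Part 2.** Put $h=\lceil\sqrt r\rceil$ and $\rho=\epsilon/8$. For each $j\le r$, choose $a_j\in\{0,\dots,h-1\}$ such that $a_j+j\in\{h,2h,\dots,h^2\}$. In class $j$, take the workers in $B(\{2^{a_j}\},2\rho)$. There are at most $4\rho l+1\le\epsilon l$ of them.

Since $2^{a_j}(x+2^jy)=2^{a_j}x+2^{a_j+j}y$, these workers hold all copies of the files in

$$
B(\{1,2,\dots,2^{h-1}\},\rho)\times B(\{2^h,2^{2h},\dots,2^{h^2}\},\rho).
$$

By (13), this set has density at least $\rho^{2h}$.

**Part 3.** First consider a group of at most $k$ multipliers. Let $\Phi$ be the set of products of subsets of the group, including the empty product. Let $\Phi_j$ be the set of products of subsets that omit $\alpha_j$. Then $\Phi=\Phi_j\cup\alpha_j\Phi_j$ and $|\Phi_j|\le2^{k-1}$.

Let $\rho$ be the largest power of two such that $\sigma(B(\Phi_j,2\rho))\le\epsilon$ for every $j$ in the group. It exists because these Bohr sets equal $\{0\}$ for small $\rho$, and equal $\mathbb F_l$ for $\rho\ge1/2$. In class $j$, take the workers in $B(\Phi_j,2\rho)$. They hold the $j$-th copy of every file in $B(\Phi,\rho)^2$.

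By maximality, $\sigma(B(\Phi_j,4\rho))>\epsilon$ for some $j$. Three applications of (13) show that $V=B(\Phi_j,\rho/2)$ has density at least $8^{-2^k}\epsilon$. Some translate of $\alpha_j^{-1}V$ meets $V$ in a set of density at least $\sigma(V)^2$. The difference of any two elements of this intersection lies in $B(\Phi,\rho)$. Since $2^k\le2\log_2(1/\epsilon)$,

$$
\sigma\big(B(\Phi,\rho)^2\big)\ge\sigma(V)^4\ge2^{-12\cdot2^k}\epsilon^4\ge\epsilon^{28}.
$$

Now divide the $r$ multipliers into $\lceil r/k\rceil$ groups of size at most $k$. Translate the set of files of each group by an independent uniform vector, and translate its sets of workers accordingly. The intersection of the translated sets of files has expected density at least $\epsilon^{28\lceil r/k\rceil}$. Some choice of translations attains this value. ∎

**Corollary 2.** Part 3 gives the upper bound on $\ln(1/\hat\epsilon)$ for every choice of multipliers. It remains to prove the lower bound for squaring.

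Counting the copies held by Byzantine workers gives $\hat\epsilon\le2\epsilon$. For $\epsilon\le1/16$ we have $4\epsilon\le\sqrt\epsilon$, so Theorem 2 gives $\hat\epsilon\le2\epsilon^{r/(4Q)}$ with $Q=776+128\log_2\lceil\ln(1/\epsilon)\rceil=O(\ln\ln(1/\epsilon))$. Multiplying the two bounds,

$$
\hat\epsilon^{\,2}\le4\epsilon\cdot\epsilon^{r/(4Q)}\le\epsilon^{1/2+r/(4Q)},
$$

which is the required lower bound on $\ln(1/\hat\epsilon)$. ∎
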